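# Which Amounts of Defectives Can Be Estimated by Nonadaptive Group Tests?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group test reveals whether a chosen subset (pool) of $n$ elements contains a defective. Estimating the number of defectives within a constant factor takes $\Theta(\log n)$ randomized nonadaptive tests. We ask what happens if the amount of defectives is measured by another known monotone subadditive function $f$, such as the cost of visiting them. A linear program assigns to $f$ a distortion $\Delta$ and, for every ratio $c$, a sequence of thresholds called a ladder. We prove that, for fixed failure probability and up to constant factors, the length of the ladder is a lower bound on the number of nonadaptive tests with arbitrary pools. It is also an upper bound once $c$ exceeds a constant multiple of $\Delta$. Moreover, if $k$ tests per threshold, even adaptive ones, can separate amounts that differ by a factor $c$, then $f$ is within a factor $O(kc)$ of the square of a coverage function. Finally we consider defectives in a planar grid. Estimating the length of a shortest tour through them, within any sufficiently large constant factor, takes $\Theta(\log^2 n)$ nonadaptive tests. We also determine the optimal order for all larger ratios up to $n$.

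**Keywords:** group testing, nonadaptive strategy, competitive ratio, subadditive function, coverage function, linear program, traveling salesman, lower bound

**AMS subject classification:** 68Q17, 68Q32, 68Q87, 68W20.

## 1 Introduction

Let an unknown subset $D$ of a set $V$ of $n$ elements be *defective*. A *group test* on a *pool* $A\subseteq V$ is *positive* if $A$ meets $D$, and *negative* otherwise. A strategy is *nonadaptive* if all pools are chosen, possibly at random, before any result is seen.

Damaschke and Sheikh Muhammad [7] studied the nonadaptive estimation of $x=|D|$. They reduce it to a problem about a single real number: an oracle, given $q\in(0,1)$, answers "negative" with probability $q^x$. They show that $\Theta(\log n)$ such queries are necessary and sufficient for a constant expected ratio and a small fixed probability of underestimation. For arbitrary pools, nearly logarithmic lower bounds were given in [2, 18]. The tight bound $\Omega(\log n/\log c)$ for ratio $c$ is due to Bshouty, Cheung, Harcos, Hatami and Ostuni [3].

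Cardinality is only one way to measure an amount of defectives. If the elements are sampling spots in a lake, we may want the length of a tour through the contaminated spots. If they are cells of a plate, we may want the number of rows and columns that must be discarded. Such costs are monotone and subadditive. Since the oracle of [7] accepts any real $x$, its estimator applies to every amount for which this oracle can be simulated by pools. This leads to our question: *Which subadditive amounts can be estimated with few tests, and can any be estimated for a different reason?*

We give three answers. The first is a formula for the number of tests. For every amount $f$ we define a distortion $\Delta$ and a number $\Lambda(c)$, the length of a ladder of thresholds. Every nonadaptive strategy with ratio $c$ needs $\Omega(\Lambda(c))$ tests, and $O(\Lambda(c))$ tests suffice if $c$ is at least a constant multiple of $\Delta$ (Theorem 7). The bound of [3] for group tests is the case $f(D)=|D|$. For rows and columns, the formula gives $\Theta(\log\log n)$ tests at suitable ratios of order $n^{1/4}$.

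The second answer is that the oracle of [7] is universal. It can be simulated exactly when $x$ is a coverage function of $D$. We show that constantly many tests per threshold achieve a constant ratio for $f$ if and only if $\sqrt f$ is within a constant factor of a coverage function (Theorem 10). This becomes false without the root (Proposition 11).

The third answer concerns a natural amount with unbounded distortion, the tour length in a square grid. For all ratios $c$ between a large constant and $n$, the optimal number of nonadaptive tests is $\Theta(\log n/\log(1+c/\log n))$ (Theorem 18). For constant $c$ this is $\Theta(\log^2 n)$.

To our knowledge the question has not been studied before, but several of our ideas have predecessors. Adding up the influence of one query over all thresholds comes from [7], and in coupling form from [3]. Theorem 10 is modeled on the equivalence of sketching and embedding for norms, due to Andoni, Krauthgamer and Razenshteyn [1]. Their theorem has a similar loss in the exponent, but neither their setting nor their proof is needed here. The double counting in Lemma 9 resembles an argument for cardinality sketches in [5]. Approximation by coverage functions, including its dual linear program, is studied in [8].

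Spanning tree lengths have been estimated by counting components at all scales [4]. This gives streaming algorithms with polylogarithmic space in the plane [10], and a quadtree gives a logarithmic ratio [11]. Estimation with geometric range queries, rather than arbitrary pools, is studied in [6, 9]. Our lower bound for tours uses capacity arguments of Lyons [14], Mattila [16] and Peres [17]. Our upper bound expresses the tour length as a sum over scales, in the spirit of Jones [12]. However, we count "dead ends" rather than deviations from a line, because pooling cannot create a false dead end.

Section 2 states the problems and two basic tools. Section 3 introduces the linear program, Section 4 proves the ladder bound, and Section 5 proves the characterization. Sections 6 and 7 give the lower and upper bounds for tours. Section 8 lists open questions.

## 2 Preliminaries

An *amount* is a function $f$ on the subsets of $V$ with $f(\emptyset)=0$, with $f(D)\ge1$ for $D\neq\emptyset$, and with
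$$f(S)\le f(S\cup T)\le f(S)+f(T)\qquad\text{for all }S,T.$$
The searcher knows $f$, and only tests are counted, not computation. Put $R=f(V)$. We fix a failure probability $0<\epsilon\le1/3$ and write $\lambda=\ln(2/\epsilon)$. Hidden constants may depend on $\epsilon$, and $\log$ has base 2.

**Problem 1:** Given $f$ and a *ratio* $c\ge1$, output a number $x'\ge0$ such that $\mathbf{Pr}[x'<f(D)]\le\epsilon$ and $\mathbf E[x']\le cf(D)$ for every $D$.

This is the criterion of [7], except that we allow $D=\emptyset$, which costs at most one test. Let $L(f,c)$ be the least $L$ such that a randomized nonadaptive strategy with at most $L$ tests solves Problem 1.

**Problem 2:** Given $f$, a *threshold* $r\in[1,R]$ and a *gap* $c\ge1$, answer "large" with probability at least $2/3$ if $f(D)\ge r$, and with probability at most $1/3$ if $f(D)<r/c$.

By Markov's inequality, a strategy for Problem 1 solves Problem 2 with gap $3c$ for every $r$, always using the same pools: answer "large" if $x'\ge r$. So does an estimator that achieves $f(D)\le x'\le cf(D)$ with probability $2/3$. Hence our lower bounds also hold under that criterion, which is used in [3].

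A *coverage function* has the form
$$g(D)=\sum_{A:\,A\cap D\ne\emptyset}\alpha(A),\qquad \alpha(A)\ge0 .$$
For example, the probability that a random pool meets $D$ is a coverage function of $D$. The next fact is classical in the theory of random sets [15].

**Lemma 1** *A set function $g$ is a coverage function if and only if, for every $q\in(0,1)$, some random pool is negative with probability $q^{g(D)}$ for all $D$.*

Proof. Given the weights, select each $A$ independently with probability $1-q^{\alpha(A)}$ and take the union. Conversely, the functions $(1-q^{g})/(1-q)$ are coverage functions and tend to $g$ as $q\to1$. The coverage functions form a finitely generated, hence closed, cone. $\diamond$

Both of our upper bounds use the following assembly step.

**Lemma 2** *Let $r_1=1$, $r_{j+1}\ge2r_j$ and $r_{J+1}>R$. Suppose that for each $j\le J$ some nonadaptive procedure with at most $k$ tests raises an alarm with probability at least $1-\epsilon/2$ if $f(D)\ge r_j$, and with probability at most $af(D)/r_{j+1}$ for every $D$. Then $2kJ$ tests solve Problem 1 with ratio $4a$.*

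Proof. Run every procedure twice, independently. Output $r_{j+1}$ for the largest $j$ with two alarms, or 0 if there is none. If $r_j\le f(D)<r_{j+1}$, then both alarms occur at $j$ with probability at least $1-\epsilon$. With $y=af(D)$ we have
$$\mathbf E[x']\le\sum_j r_{j+1}\min\bigl(1,\,y^2/r_{j+1}^2\bigr).$$
The terms with $r_{j+1}\le y$ sum to at most $2y$, and so do the others. $\diamond$

## 3 A Linear Program for the Visible Amount

For $1\le r\le R$, define the *visible amount* $w(r)$ as the largest $t$ for which some coverage function $g\le f$ satisfies $g(D)\ge t$ whenever $f(D)\ge r$. The function $w$ is nondecreasing, and $1\le w(r)\le R$. The *distortion* of $f$ is
$$\Delta=\sup_{1\le r\le R}\; r/w(r).$$
The *ladder* for $c$ is the sequence
$$r_1=1,\qquad r_{j+1}=r_j+c\,w(r_j),$$
stopped at the first term above $R$. Let $\Lambda(c)$ be the number of its terms that are at most $R$.

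For nonnegative weights $\nu$ on the subsets of $V$ and a pool $A$, write
$$\nu[A]=\sum_{S:\,S\cap A\ne\emptyset}\nu(S),\qquad \operatorname{cost}(\nu)=\sum_S\nu(S)f(S).$$

**Lemma 3** *$w(r)$ is the minimum of $\operatorname{cost}(\nu)$ over all pairs $(\mu,\nu)$ where $\mu$ is a probability distribution on the sets with $f(D)\ge r$, and $\mu[A]\le\nu[A]$ for every pool $A$.*

Proof. The definition of $w(r)$ is a feasible and bounded linear program in $t$ and the weights $\alpha(A)\ge 0$. Attach multipliers $\mu(D)$ to the constraints $t\le g(D)$, and $\nu(S)$ to the constraints $g(S)\le f(S)$. The stated minimum is the dual program. $\diamond$

Thus $w(r)$ is small if cheap sets can hit every pool as often as expensive sets do. Constant factors in $c$ have little effect on the ladder:

**Lemma 4** *If $c'\le kc$ for a positive integer $k$, then $\Lambda(c)\le k\Lambda(c')$.*

Proof. Let $s\le r\le R$. Starting at $r$, either $k$ steps for $c$ pass $R$, or they reach at least $r+kc\,w(r)\ge s+c'w(s)$. Apply this inductively. $\diamond$

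## 4 The Ladder Bound

We hide an expensive set behind a cheap background. A *sample* of $\nu$ is a multiset containing each $S$ an independent Poisson number of times, with mean $\nu(S)$. Its union $B$ misses a pool $A$ with probability $e^{-\nu[A]}$. By subadditivity, $\mathbf E f(B)\le\operatorname{cost}(\nu)$.

**Lemma 5** *Let a strategy, possibly adaptive, solve Problem 2 for $r$ and $c$. Let $B$ and $D$ be random sets, independent of its coins, with $\mathbf Ef(B)\le r/(6c)$ and $f(D)\ge r$. Then, with probability at least $1/6$, $D$ meets a pool that is negative in the run on $B$.*

Proof. By Markov's inequality, the answer on $B$ is "large" with probability at most $1/6+1/3$. On $B\cup D$ this probability is at least $2/3$. With the same coins, the two runs coincide unless $D$ meets a pool that is negative in the first. $\diamond$

Consider the ladder for $18c$, and put $J=\Lambda(18c)$. For $j\le J$, let $(\mu_j,\nu_j)$ be optimal for $r_j$ in Lemma 3. Let $B_j$ be the union of a sample of $\nu_1+\dots+\nu_{j-1}$, and draw $D_j$ independently from $\mu_j$. The *influence* $I_A(j)$ of a pool $A$ is the probability that $A$ misses $B_j$ and meets $D_j$.

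**Lemma 6** *Every pool $A$ satisfies $\sum_{j\le J} I_A(j)\le e/(e-1)$.*

Proof. Put $y_j=\sum_{i<j}\nu_i[A]$. Since $\min(1,y)\le\frac e{e-1}(1-e^{-y})$ for $y\ge0$,
$$I_A(j)=\mu_j[A]\,e^{-y_j}\le\min(1,\nu_j[A])\,e^{-y_j}\le\frac e{e-1}\bigl(e^{-y_j}-e^{-y_{j+1}}\bigr).$$
The sum telescopes. $\diamond$

**Theorem 7** *For every amount $f$ and every $c\ge1$ we have $L(f,c)\ge\Lambda(c)/180$. If $c\ge8\lambda\Delta$, then also $L(f,c)\le2\lceil8\lambda\rceil\Lambda(c)$.*

Proof. A strategy with $L$ pools and ratio $c$ solves Problem 2 with gap $3c$ at every $r_j$. Furthermore,
$$\mathbf Ef(B_j)\le\sum_{i<j}w(r_i)=\frac{r_j-1}{18c}.$$
By Lemma 5 and a union bound, the expected total influence of its pools on each $j$ is at least $1/6$. Lemma 6 gives $J/6\le Le/(e-1)$, so $L\ge J/10$. Lemma 4 gives $J\ge\Lambda(c)/18$.

For the upper bound, use instead the ladder for $c'=c/(8\lambda)\ge\Delta$. Since $r_j\le c'w(r_j)$, we have $2r_j\le r_{j+1}\le2c'w(r_j)$. Let $g_j$ be optimal in the definition of $w(r_j)$. By Lemma 1, some random pool is negative with probability $\exp(-\lambda g_j(D)/w(r_j))$. Raise an alarm if it is positive.

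The alarm has probability at least $1-\epsilon/2$ if $f(D)\ge r_j$. It always has probability at most $\lambda f(D)/w(r_j)\le2\lambda c'f(D)/r_{j+1}$. By Lemma 2, $2\Lambda(c')$ tests achieve ratio $8\lambda c'=c$. Now apply Lemma 4. $\diamond$

For $f(D)=|D|$ we have $w(r)=\lceil r\rceil$ and $\Delta=1$. The ladder grows geometrically, and $\Lambda(c)=\Theta(1+\log n/\log(1+c))$. Other amounts have ladders that are far from equidistant on the logarithmic axis.

**Corollary 8** *Let $V$ be an $m\times m$ plate, and let $f(D)$ be the least number of rows and columns covering $D$. For fixed $K\ge16\lambda$ and $m\to\infty$, we have $L(f,K\sqrt m)=\Theta(\log\log m)$.*

Proof. We first show that $\sqrt r/2\le w(r)\le\sqrt{2r}$. Select rows and columns independently with probability $r^{-1/2}$, and pool the cells whose row and column are both selected. This pool is positive with probability $\pi(D)\le f(D)/\sqrt r$. If $f(D)\ge r$, then by König's theorem $D$ contains $\lceil r\rceil$ cells in distinct rows and columns, so $\pi(D)\ge1-1/e$. The function $g=\sqrt r\,\pi$ gives the lower bound.

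For the upper bound, let $\mu$ choose $s=\lceil r\rceil$ uniformly random cells in distinct rows and columns. Let $\nu$ give weight $\sqrt s/(2m)$ to each full row and column, so that its cost is $\sqrt s$. If $A$ meets $x$ rows and $y$ columns, then
$$\mu[A]\le\min(1,sxy/m^2)\le\sqrt{sxy}/m\le\nu[A].$$

Hence $\Delta\le2\sqrt m$, and both parts of Theorem 7 apply to $c=K\sqrt m$. The ladder satisfies $c\sqrt{r_j}/2\le r_{j+1}\le3c\sqrt{r_j}$. So each step at least halves $\log(c^2/(4r_j))$, and at most halves $\log(9c^2/r_j)$. It passes $R=m$ after $\log\log m+O(1)$ steps. $\diamond$

## 5 Estimable Amounts Are Powers of Coverage Functions

At a single threshold, even adaptive strategies are limited by the visible amount.

**Lemma 9** *If Problem 2 for $r$ and $c$ can be solved with at most $k$ adaptive tests, then $r/w(r)\le36kc$.*

Proof. Let $(\mu,\nu)$ be optimal for $r$, and put $K=r/(6c\,w(r))$. Let $P$ be a sample of $K\nu$. Let $U(P)$ be the union of the negative pools in the run on the union of $P$. Lemma 5 gives
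$$1/6\le\mathbf E\,\mu[U(P)]\le\mathbf E\,\nu[U(P)].$$

Now fix the coins. A Poisson variable $N$ with mean $y$ satisfies $y\,\mathbf E\psi(N)=\mathbf E[N\psi(N-1)]$ for bounded $\psi$. Applying this to each multiplicity shows that $K\,\mathbf E\,\nu[U(P)]$ is the expected number of members $S$ of $P$ that meet $U(P-S)$. Here $P-S$ is $P$ with that one member removed.

For such an $S$, take the first negative pool in the run on $P-S$ that meets $S$. Before this test, the runs on $P$ and $P-S$ agree. So the pool is also tested in the run on $P$, and $S$ is the only member of $P$ that meets it. Hence there are at most $k$ such members, and $K/6\le k$. $\diamond$

Let $\tau(f)$ be the infimum of $kc$ over all $k,c\ge1$ such that, at every threshold, Problem 2 with gap $c$ can be solved with $k$ adaptive tests. For $0<p\le1$, let $\gamma_p(f)$ be the least $\gamma$ such that $f\le g^{1/p}\le\gamma f$ for some coverage function $g$.

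**Theorem 10** *Let $0<p<1$. For all amounts $f$, the numbers $\tau(f)$, $\Delta$ and $\gamma_p(f)$ agree up to factors that depend only on $p$. Moreover, one test per threshold achieves a gap of this order.*

Proof. Lemma 9 gives $\Delta\le36\tau(f)$.

For $1\le2^j\le R$, let $g_j$ be optimal for $w(2^j)$, and put $\pi_j=1-\exp(-g_j/w(2^j))$. By Lemma 1, $\pi_j$ is the hitting probability of a random pool. So $g=\sum_j2^{jp}\pi_j$ is a coverage function. For $D\ne\emptyset$, the term with $2^j\le f(D)<2^{j+1}$ gives $g(D)\ge(1-1/e)(f(D)/2)^p$. On the other hand,
$$g(D)\le\sum_j2^{jp}\min\bigl(1,\Delta f(D)/2^j\bigr)\le\Bigl(\frac1{1-2^{-p}}+\frac1{1-2^{p-1}}\Bigr)(\Delta f(D))^p.$$
Rescaling $g$ yields $\gamma_p(f)=O_p(\Delta)$.

Finally, let $f\le g^{1/p}\le\gamma f$, and test one pool that is negative with probability $3^{-g(D)/r^p}$. If $f(D)\ge r$, it is positive with probability at least $2/3$. If $f(D)<r/(4^{1/p}\gamma)$, it is positive with probability at most $(\ln3)/4<1/3$. Hence $\tau(f)\le4^{1/p}\gamma_p(f)$. $\diamond$

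Thus, whenever $\tau(f)$ is bounded, $f(D)$ is determined up to a constant factor by a number $x=g(D)$ for which the oracle of [7] is available. For $p=1$ the same proof only gives $\gamma_1(f)=O(\Delta\log 2R)$. Almost all of this loss is necessary.

**Proposition 11** *There are amounts with arbitrarily large $R$, with $\Delta<2$, and with $\gamma_1(f)=\Omega(\log R/\log\log R)$.*

Proof. Let $J\ge2$, and put $s_j=J2^j$ for $1\le j\le J$. Let $V$ consist of the words of length $J$ over $s_J$ letters. Let $N_j(D)$ count the distinct prefixes of length $J+1-j$ in $D$. These are coverage functions with $N_1\ge\dots\ge N_J$. Then
$$f=\max_j\,\min(N_j,s_j)$$
is an amount with $R=s_J$.

Given $r$, take the least $j$ with $s_j\ge r$. Then $f(D)\ge r$ implies $N_j(D)\ge r$. The coverage function $s_j(1-e^{-N_j/s_j})\le f$ shows that $w(r)\ge(1-1/e)r$. Hence $\Delta<2$.

Form $D_j$ by choosing a uniform prefix of length $J-j$, then $s_j$ distinct random next letters, and completing each to a word uniformly. Let $E_j$ be the union of $J$ independent copies of $D_j$. Then $f(D_j)\ge s_j$. Also $f(E_j)\le s_j$, because $N_i(E_j)\le J$ for $i>j$.

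Let a pool of size $an>0$ meet $D_j$ and $E_j$ with probabilities $p_j$ and $q_j$. We have $p_j\le\min(1,as_j)$. If $as_j\le1/J$, then $q_j=1-(1-p_j)^J\ge Jp_j/2$. Over the remaining $j$, the terms $\min(a,1/s_j)$ sum to at most $(3+\log J)a$. Therefore
$$\sum_j\frac{p_j}{s_j}\le\frac2J\sum_j\frac{q_j}{s_j}+(3+\log J)\,a.$$
Here $a$ is the probability that the pool meets a uniform singleton, whose amount is 1. Sum this inequality over all pools, using the weights of a coverage function $g$ with $f\le g\le\gamma f$. This gives $J\le(5+\log J)\gamma$. $\diamond$

## 6 A Lower Bound for the Tour Length

From now on $m=2^h$, $n=m^2$, and $V$ consists of the centers of the unit cells of $[0,m]^2$. The *depot* is the point $(0,0)$. Let $f(D)$ be the length of a shortest closed tour through the depot and all points of $D$. This is an amount with $R=O(n)$.

To apply Lemma 3, we show that a random line hits every pool about as often as a certain expensive random set. Let $G$ be an $M\times M$ grid of unit cells, identified with their centers, where $M=2^k$ and $k\ge2$. We define two random subsets of $G$.

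- Keep the whole square. Recursively, keep each quadrant of a kept square according to its own fair coin. Let $F$ be the set of kept unit cells.
- Choose a uniform unit vector $u$ and a uniform $b\in[-3M,3M]$. Let $S=\{x\in G:|\langle x,u\rangle-b|\le1\}$.

The next lemma is a discrete form of the capacity estimates in [14, 16, 17].

**Lemma 12** *For every $A\subseteq G$, $\mathbf{Pr}[F\text{ meets }A]\le432\,\mathbf{Pr}[S\text{ meets }A]$.*

Proof. Order the cells by a depth-first traversal of the quadtree. Let $\sigma(x)$ be the probability that $x$ is the first cell of $F\cap A$. Its total mass is $P=\mathbf{Pr}[F\text{ meets }A]$, which we may assume positive.

Let $s(x,y)$ be the side of the smallest dyadic square containing $x$ and $y$. If $y$ comes after $x$, the coins below that square on the way to $y$ are independent of the event that $x$ is first. So for every $y\in A$,
$$\frac1M=\mathbf{Pr}[y\in F]=\sum_{x\le y}\frac{\sigma(x)}{s(x,y)}.$$
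Multiplying by $\sigma(y)$ and summing gives $\sum_{x,y}\sigma(x)\sigma(y)/s(x,y)\le2P/M$.

Let $E_i$ be the sum of $\sigma(Q)^2$ over the dyadic squares $Q$ of side $2^i$. The last inequality gives $\sum_{i=0}^k2^{-i}E_i\le4P/M$. Pairs with $\|x-y\|_\infty<2^i$ lie in equal or touching squares of side $2^i$, so their total weight $\sigma(x)\sigma(y)$ is at most $9E_i$.

We have $\mathbf{Pr}[x\in S]=1/(3M)$. Since $x,y\in S$ requires $|\langle x-y,u\rangle|\le2$,
$$\mathbf{Pr}[x,y\in S]\le\frac{\min(1,2/|x-y|)}{3M}\le\frac4{3M}\sum_{0\le i\le k,\ \|x-y\|_\infty<2^i}2^{-i}.$$
Hence $Z=\sigma(S)$ has $\mathbf EZ=P/(3M)$ and $\mathbf EZ^2\le48P/M^2$. By Cauchy–Schwarz, $\mathbf{Pr}[Z>0]\ge P/432$. $\diamond$

Divide a dyadic square of side $4^i$, where $1\le i\le k/2$, into 16 equal subsquares. The 12 outer ones form its *frame*. Call the square *lonely* if $F$ meets it but misses its frame. Frames of distinct lonely squares have disjoint interiors, because a lonely square inside another must lie in a central subsquare. Let $X$ be the sum of the widths of these frames.

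**Lemma 13** *There is an absolute constant $\beta>0$ with $\mathbf{Pr}[X\ge\beta kM]\ge\beta$.*

Proof. A kept square contains no cell of $F$ with probability at most $1/2$. This follows by induction from $(3/4)^4<1/2$.

A square of side $s=4^i$ is kept with probability $s/M$. It is then lonely if a fixed central subsquare is kept and meets $F$, and the own coins of all 12 outer subsquares fail. This has probability at least $2^{-15}$. There are $(M/s)^2$ such squares, each with frame width $s/4$. Thus $\mathbf EX\ge2^{-17}\lfloor k/2\rfloor M$.

The numbers $Z_s$ of kept squares of side $s$ form a branching process whose offspring distribution has mean 2 and variance 1. So $\mathbf EZ_s^2\le\frac32(M/s)^2$. From $X\le\sum_s sZ_s/4$ and the triangle inequality we get $\mathbf EX^2\le(kM)^2$. The Paley–Zygmund inequality completes the proof. $\diamond$

**Proposition 14** *For the tour length, all sufficiently large $n$ and all $c\ge1$, we have $L(f,c)=\Omega(h/\log(1+c/h))$.*

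Proof. Let $k=\lfloor h/2\rfloor$, and let $t$ be a power of two with $1\le t\le m/M$. Cut $[0,m]^2$ into $t^2$ tiles, each a copy of $G$ magnified by $m/(tM)$. Represent each magnified cell by its lower left element of $V$. For $Y\subseteq G$, let $Y^*$ consist of the representatives of $Y$ in all tiles. Then $Y^*$ meets a pool $A$ if and only if $Y$ meets the set of cells with a representative in $A$. So Lemma 12 also holds for $F^*$ and $S^*$.

A tour from the depot through $F^*$ crosses every copy of every lonely frame. Therefore $f(F^*)\ge tmX/M$.

In contrast, $S$ consists of $O(M)$ points within distance 1 of a segment of length $O(M)$. Each copy of $S$ can thus be joined to a corner of its tile at cost $O(m/t)$. All corners can be joined to the depot at cost $O(tm)$. Hence $f(S^*)=O(tm)$.

Let $\mu$ be the distribution of $F^*$ conditional on $X\ge\beta kM$. Let $\nu$ be $432/\beta$ times the distribution of $S^*$. Lemmas 3, 12 and 13 give $w(\beta ktm)=O(tm)$.

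Put $r_0=\beta km$, which is at least 1 for large $n$. As $w$ is nondecreasing, there is a constant $C\ge1$ with $w(r)\le Cr/h$ for all $r\in[r_0,r_0\sqrt m]$. Until the ladder passes $r_0\sqrt m\le R$, each step therefore multiplies $\max(r_j,r_0)$ by at most $1+Cc/h$. Thus
$$\Lambda(c)\ge\frac{h/2}{\log(1+Cc/h)}\ge\frac{h}{2C\log(1+c/h)},$$
and Theorem 7 applies. $\diamond$

## 7 Dead Ends and an Optimal Design for the Tour Length

To match this bound we need local features that add up to the tour length and that cannot be created by superimposing pictures.

Fix $H=2^{21}$. A *direction* is one of the 16 unit vectors whose angle is a multiple of $22.5^\circ$. A *level* is a power of two $\delta$ with $1/32\le\delta\le m$. The *cells* of level $\delta$ are the squares $\delta(z+[0,1)^2)$, indexed by $z\in\mathbb Z^2$. The *window* of $z$ consists of the cells $z+v$ with $\|v\|_\infty\le H$. A cell is *admissible* if it meets $[0,m]^2$ and its window does not contain the depot. It is *occupied* if it meets $D$.

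An *exit* of an occupied cell $z$ is a vector $v$ with $\|v\|_\infty=H$ such that a chain of occupied cells within the window leads from $z$ to $z+v$. Consecutive cells of a chain must share at least a corner. A *dead end* is an admissible occupied cell for which some direction $u$ satisfies
$$\langle v,u\rangle\ge|v|/2\qquad\text{for all exits }v.$$
This includes the case of no exits. Let $W$ be the sum of the side lengths of all dead ends of all levels. Let $\rho$ be the largest distance from the depot to a point of $D$, and 0 if $D$ is empty.

**Lemma 15** $W=O(f(D))$.

Proof. Take an optimal polygonal tour, parametrized by arc length from the depot. For a dead end $z$ of level $\delta$, choose a point $a\in D$ in $z$. Follow the tour from $a$, both forward and backward, to the first vertex outside the cells $z+v$ with $\|v\|_\infty<H$. Both vertices exist, since the depot lies outside the window.

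If this arc contains an edge $e$ longer than $\delta$, charge $\delta$ to $e$. This edge has an endpoint in the window. So each edge $e$ is charged $O(1)$ times per level $\delta<|e|$, and all such charges total $O(f(D))$.

Otherwise the arc stays in the window, and the cells of its two ends give exits. Let $u$ be a direction witnessing the dead end. Let $\phi(s)$ be the $u$-coordinate of the tour at time $s$, and let $[p,q]$ be the time interval of the arc. Both $\phi(p)$ and $\phi(q)$ exceed $\langle a,u\rangle$ by at least $(H/2-\sqrt2)\delta\ge\delta$.

Let $t$ minimize $\phi$ on $[p,q]$. Define $J$ as the set of times $s\in(t,q]$ such that
$$\phi(s)>\phi(s')\text{ for all }s'\in[t,s),\qquad\text{and}\qquad \delta/2<\phi(s)-\phi(t)\le\delta.$$
The function $\phi$ is 1-Lipschitz and maps $J$ onto an interval of length $\delta/2$. So $J$ has measure at least $\delta/2$.

Sort these dead ends into $O(1)$ classes, according to $u$ and to $z$ modulo $2H+1$. It remains to show that the sets $J$ within one class are disjoint, since each class then contributes at most $2f(D)$.

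Suppose that $s\in J\cap J'$, where primes refer to a second dead end and $t\le t'$. Since $t'\in[t,q]$, we have $\phi(t')\ge\phi(t)$. Also $\phi(p')\ge\phi(t')+\delta'\ge\phi(s)$, so $p'\notin[t,s)$. Hence $p'<t\le t'$, which gives $\phi(t)\ge\phi(t')$. Thus $\phi(t)=\phi(t')$, and the definition of $J$ forces $\delta=\delta'$. Distinct windows of the same class and level are disjoint, so the two dead ends coincide. $\diamond$

For the converse we use the following case of a theorem of Levcopoulos and Lingas [13]. On every finite planar point set there is a straight-line graph whose length is at most 3 times that of a minimum spanning tree, and in which any two points are joined by a path at most 5 times as long as their distance.

**Lemma 16** $f(D)=O(\rho+W)$.

Proof. Let $T$ be a minimum spanning tree of $D$ and the depot, rooted at the depot. Its length satisfies $f(D)\le2|T|$. Let $\Gamma$ be the graph from [13] on the same points.

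Assign each edge $e$ of $T$ to the level $\delta$ with $20\delta<|e|\le40\delta$. Let $a_e$ be its child endpoint and $a'_e$ its parent endpoint. Deleting all edges longer than $20\delta$ splits $T$ into *clusters*. By minimality of $T$, points of different clusters are more than $20\delta$ apart.

For an edge $e$ of level $\delta$, the point $a_e$ is the top vertex of its cluster. So the points $a_e$ of one level lie in distinct clusters, and $a_e$ and $a'_e$ lie in distinct clusters. In particular, any cell of level $\delta$ contains endpoints of only $O(1)$ edges of that level.

It follows that the edges with an endpoint in a dead end of their level have total length $O(W)$. Each level has only $O(1)$ edges with an endpoint in an inadmissible cell. All edges have length at most $2\rho$, so these contribute $O(\rho)$. Call the remaining edges *bad*. We show that their total length is at most $|T|/2$.

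*Step 1: Each bad edge yields two paths that run side by side.* Let $z$ and $z'$ be the cells of $a_e$ and $a'_e$. Since $z'$ is not a dead end, it has an exit $v'$. Choose a direction $u$ within $11.25^\circ$ of $-v'$. Since $z$ is not a dead end, it has an exit $v$ at an angle above $60^\circ$ from $u$.

The angle between $v$ and $v'$ is then below $131.25^\circ$. So some direction $u_e$ is within $76.875^\circ$ of both. It satisfies $\langle v,u_e\rangle\ge0.22H$ and $\langle v',u_e\rangle\ge0.22H$.

Pick a defective in each cell of the two chains, starting with $a_e$ and $a'_e$. Consecutive points are less than $3\delta$ apart, so each sequence stays in one cluster. Joining consecutive points by shortest paths in $\Gamma$ gives paths $P_e$ and $P'_e$, each within $7.5\delta$ of its sequence.

All distances between $P_e$ and $P'_e$ therefore lie in $(5\delta,4H\delta]$. The paths $P_e$ of distinct edges of one level are also more than $5\delta$ apart. Both $P_e$ and $P'_e$ advance at least $H\delta/5$ in direction $u_e$, and they start at most $40\delta$ apart. Hence the lines perpendicular to $u_e$ that meet both paths fill a strip of width at least $H\delta/10$. We say that these lines *serve* $e$.

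*Step 2: A line meeting $\Gamma$ in $N$ points serves at most $2N\log(8H)$ edges.* Let $N(s)$ be the largest number of these points with pairwise distances at least $s$. Suppose that the line serves $k_\delta$ edges of level $\delta$. For each of them choose points $x_e\in P_e$ and $x'_e\in P'_e$ on the line. Let $Y$ be a set attaining $N(16H\delta)$.

Consider first the edges for which $x_e$ is at least $2\delta$ from $Y$. Their points $x_e$ can all be added to $Y$, keeping pairwise distances at least $2\delta$.

For each other edge, $x_e$ is within $2\delta$ of some $y_e\in Y$, and these $y_e$ are distinct. The distance from $x'_e$ to $y_e$ lies between $3\delta$ and $5H\delta$. So we can instead add all these points $x'_e$ to $Y$, again keeping distances at least $2\delta$.

Taking the larger of the two groups gives
$$k_\delta\le2\bigl(N(2\delta)-N(16H\delta)\bigr).$$
The function $N(s)$ is nonincreasing and at most $N$. So the sum over all levels telescopes to at most $2N\log(8H)$.

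*Step 3: Integration.* For each direction, the integral of $N$ over the perpendicular lines is at most $|\Gamma|\le3|T|$. By Step 1, a bad edge $e$ is served by a strip of width at least $H|e|/400$. Thus
$$\sum_{e\text{ bad}}|e|\le\frac{400}{H}\cdot16\cdot2\log(8H)\cdot3|T|=\frac{38400\cdot24}{2^{21}}\,|T|<\frac{|T|}2.$$
Hence $|T|=O(\rho+W)$. $\diamond$

We now sample windows and superimpose them.

**Lemma 17** *Let $r\ge1$ and $1\le c\le h$. Some nonadaptive procedure with $O(h/c)$ tests raises an alarm with probability at least $1-\epsilon/2$ if $f(D)\ge r$, and with probability $O(cf(D)/r)$ for every $D$.*

Proof. Choose $C$ with $f(D)\le C(\rho+W)$ for all $D$. Put $\theta=2eC\lambda$, and prepare $b=\lceil h/c+50\lambda\rceil$ *buckets*. Put each admissible cell of each level $\delta$ into each bucket independently with probability $1-\exp(-\theta\delta/(rb))$.

For every bucket and every $v$ with $\|v\|_\infty\le H$, test one pool. It consists of the elements in the cells $z+v$, where $z$ runs through the bucket and each shift is taken at the level of $z$. The results of a bucket form one window pattern, the union of the occupancy patterns of its windows. One further pool contains all elements at distance at least $r/(2C)$ from the depot. This makes $1+(2H+1)^2b=O(h/c)$ tests.

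Raise an alarm in any of these cases:

1. The further pool is positive.
2. At least $b/2$ buckets have a positive pool.
3. The pattern of some bucket has a dead end at its center.

Let $\kappa$ be the sum of $\theta\delta/(rb)$ over all admissible cells whose window meets $D$. Each bucket has a positive pool with probability $1-e^{-\kappa}$, independently of the others.

If level $\delta$ contributes to $\kappa$, then some defective lies outside the depot's cell, so $f(D)\ge\delta$. The tour then meets $O(f(D)/\delta)$ cells of that level. As there are $O(h)$ levels, $\kappa=O(cf(D)/r)$.

We bound the alarm probability from above. Case 1 requires $f(D)\ge r/C$, so it has probability at most $Cf(D)/r$. Case 2 has probability at most $2\kappa$, by Markov's inequality. In case 3, some cell of the bucket is occupied. Its exits are among the exits of the union pattern, so it is itself a dead end. Hence case 3 has probability at most $\theta W/r$, which is $O(f(D)/r)$ by Lemma 15.

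Now let $f(D)\ge r$, and suppose that case 1 does not occur. Then $W\ge r/(2C)$. If $\kappa\ge1$, each bucket has a positive pool with probability above $0.6$. By Hoeffding's inequality, case 2 then fails with probability at most $e^{-b/50}\le\epsilon/2$.

If $\kappa<1$, consider the event that a given bucket contains one dead end and no other cell whose window meets $D$. Its probability is
$$e^{-\kappa}\sum_{\text{dead ends}}\bigl(e^{\theta\delta/(rb)}-1\bigr)\ge\frac{\theta W}{erb}\ge\frac\lambda b.$$
This event implies case 3. So case 3 fails with probability at most $e^{-\lambda}=\epsilon/2$. $\diamond$

**Theorem 18** *There is a constant $c_0$, depending only on $\epsilon$, such that for all sufficiently large $n=4^h$ and all $c_0\le c\le n$, the tour length satisfies*
$$L(f,c)=\Theta\!\left(\frac{\log n}{\log(1+c/\log n)}\right).$$
*In particular, $L(f,c)=\Theta((\log^2 n)/c)$ for $c_0\le c\le\log n$.*

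Proof. The lower bound is Proposition 14.

For $1\le c'\le h$, apply Lemma 17 with parameter $c'$ at the $O(h)$ thresholds $1,2,4,\dots$ up to $R$. By Lemma 2, $O(h^2/c')$ tests achieve ratio $O(c')$. This proves the upper bound for all $c$ between a constant $c_0$ and any fixed multiple of $h$.

With $c'=h$, Lemma 17 solves Problem 2 with $O(1)$ tests and gap $O(h)$. Lemma 9 gives $\Delta=O(h)$. So the upper bound of Theorem 7 applies to all remaining $c$. Each ladder step multiplies the threshold by at least $1+c/\Delta$, whence
$$\Lambda(c)\le1+\frac{\log R}{\log(1+c/\Delta)}.$$
For $c\le n$ this has the claimed order. $\diamond$

## 8 Conclusions and Open Questions

Among monotone subadditive amounts, those that allow a constant ratio with constantly many tests per threshold are, up to constant factors, squares of coverage functions. For every amount, the ladder determines the order of the number of nonadaptive tests once the ratio exceeds a constant multiple of the distortion.

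For smaller ratios, our general result is only a lower bound. It remains tight for planar tours down to a constant ratio, but we do not claim this for every amount. It would be interesting to find a parameter that governs this range in general.

Our linear program has exponential size, so the designs of Theorem 7 need not be efficiently constructible. The design for tours is explicit, but its constants are far too large for practical use. We do not know whether $O(\log^2 n)$ tests suffice for every fixed ratio above 1, nor what the answer is for tours in higher dimensions.
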